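# Joint Seat Allocation versus Minority Reserve: Disadvantaged Students Beyond Highly Competitive Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minority reserve (MR) and joint seat allocation (JSA) are two ways of running deferred acceptance with reserved seats. Faenza, Gupta and Zhang proved that every disadvantaged student weakly prefers JSA if the market is *highly competitive*, that is, if MR gives no general seat to a disadvantaged student. We prove the same conclusion, for arbitrary preferences and priorities, under a strictly weaker condition that we call *shielding*. When schools share a ranking and enough disadvantaged students with complete lists are unmatched, no weaker condition on the MR matching, the priorities and the quotas suffices.

We then dispense with high competitiveness in random markets. For $n$ identical schools, a common ranking and uniformly random lists, the previous guarantee needs a performance gap between the groups and more than $n\log n$ reserved seats per school. We assume instead that each group holds a constant share of every long enough stretch of the ranking in the admission range, that students are at least as many as seats, and that disadvantaged students exceed reserved seats by a constant factor. Then order $\log^2 n$ reserved seats per school give dominance with high probability, and this order is optimal for sufficiently large schools. Order $\log n$ suffices for unequal schools with Luce preferences, provided that popularity per seat is comparable, a fixed fraction of seats is reserved, and disadvantaged students outnumber all seats.

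## 1 Introduction

Many school systems set seats aside for disadvantaged students. The effect of such a policy depends on the number of reserved seats, and also on the order in which seats are filled. Under *minority reserve* (MR), a school fills its reserved seats first. Under *joint seat allocation* (JSA), it fills its general seats first, so that strong disadvantaged applicants leave the reserved seats to others.

At a single school, JSA is the better rule for disadvantaged students. With several schools, an advantaged student displaced by JSA applies elsewhere and may push a disadvantaged student out. In their study of New York City's specialized high schools, Faenza, Gupta and Zhang [4] showed that this can happen even when all schools rank students alike. Their main theorem says that it cannot happen in a *highly competitive* market, where no school admits more disadvantaged students under MR than its reservation quota.

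That theorem no longer applies once a single disadvantaged student wins a general seat under MR. In this work, we show that its conclusion holds well beyond this point, including in markets where disadvantaged students win a large share of the general seats.

### 1.1 Main results

We say that JSA *dominates* MR if every disadvantaged student weakly prefers her JSA assignment. Table 1 compares our guarantees with those of [4].

| Setting | Hypothesis in [4] | Hypothesis here |
|---|---|---|
| Any market | highly competitive | shielded (Thm 4.1; converse in Thm 4.3) |
| Homogeneously random | performance gap, $r>n\log n$ | both groups present, $r\ge K\log^2 n$ (Thm 4.4; tight by Thm 4.5) |
| Normal potentials | inequality on the means, $r>n\log n$ | any means and variances, $r\ge K(\log^2 n+\log q)$ (Cor 4.6) |
| Random, unequal schools | not treated | advantaged students present, $r\ge K\log n$ (Thm 4.7) |

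*Table 1. Conditions for dominance with $n$ schools. Here $q$ is the quota, $r$ the smallest reservation quota, and $K$ a constant. The last three rows hold with high probability, under the further conditions on group sizes and schools given in the statements.*

#### 1.1.1 Dominance in General Markets

**Question 1.** *What must we know about the MR matching to be sure that a switch to JSA hurts no disadvantaged student?*

We count the advantaged students whom JSA could displace and who could then threaten a given school. A market is *shielded* if every school that exceeds its reservation quota has room for them. High competitiveness is the special case in which there is no school to check. Shielding implies dominance in every market (Theorem 4.1). With a common ranking and enough unmatched disadvantaged students with complete lists, it is also necessary for dominance to hold at all preference profiles with the same MR matching (Theorem 4.3).

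#### 1.1.2 Dominance in Random Markets

**Question 2.** *Does dominance in a random market require disadvantaged students to perform worse? How many reserved seats does it require?*

In the homogeneously random markets of [4], no performance gap is needed. Apart from conditions on the numbers of students, we ask only that both groups be *present*: each holds a constant share of every long enough stretch of the ranking in the admission range. Then $K\log^2 n$ reserved seats per school give dominance with high probability, whatever the size of the schools (Theorem 4.4). With a small constant in place of $K$, an alternating ranking and large schools, dominance fails with high probability (Theorem 4.5).

The same method treats normally distributed scores (Corollary 4.6). It also treats schools of unequal size and comparable popularity per seat that reserve a fixed fraction of their seats (Theorem 4.7).

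### 1.2 Related literature

Deferred acceptance is due to Gale and Shapley [5], and minority reserve to Hafalir, Yenmez and Yildirim [6]. JSA corresponds to the vertical reservations used in India [13]. Kominers and Sönmez [8] introduced the general study of the order in which seats are filled.

Most comparisons of these orders concern the composition of a school's class. Dur et al. [2] show that filling a school's reserved seats later weakly increases the number of beneficiaries assigned to that school. Dur, Pathak and Sönmez [3] compare orders by the number of disadvantaged students admitted. Noda and Yago [11] let one college reverse the order of its admission criteria, and show that rejection chains rarely overturn the single-college comparison in regular large markets. We change the rule at all schools at once and ask for a guarantee for each student.

The closest work is [4], whose model and question we adopt. As in [4], our proof of Theorem 4.1 starts from the first disadvantaged student to lose her seat. The new step is to count displaced advantaged students across schools. Lemma 3.1(ii) is a version of Liu's equivalence between minority reserves and majority quotas [10]. Lemma A.5 uses the familiar device of comparing two runs of serial dictatorship (see, e.g., [14]), and Lemma A.6 uses the Poisson embedding of urn processes [7].

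### 1.3 Outline

Section 2 gives the model and Section 3 the mechanisms. Section 4 answers Questions 1 and 2, and Section 5 concludes. All proofs are in Appendix A.

## 2 Model and Notations

A market has a finite set $C$ of $n$ schools and a finite set $S=S^M\,\dot\cup\,S^m$ of students. Those in $S^M$ are *advantaged* and those in $S^m$ are *disadvantaged*. Student $s$ has a strict preference list $>_s$ over her acceptable schools, all of which she prefers to being unmatched. The list is *complete* if all schools are acceptable. As in [4], she is indifferent between the two kinds of seats at a school.

School $c$ has a strict priority order $>_c$ over $S$ and a quota $q_c=g_c+r_c$, made of $g_c$ general and $r_c$ reserved seats ($q^G_c$ and $q^R_c$ in [4]). We write $Q=\sum_c q_c$ and $r=\min_c r_c$. If all priority orders coincide, we speak of a *common ranking*.

A matching $\mu$ gives each student $s$ at most one acceptable school $\mu(s)$, and each school $c$ a set $\mu(c)$ of at most $q_c$ students. A matching $\mu_1$ *dominates $\mu_2$ for disadvantaged students* if $\mu_1(s)\ge_s\mu_2(s)$ for all $s\in S^m$. Logarithms are natural.

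## 3 Mechanisms

### 3.1 Minority reserve and joint seat allocation

School $c$ chooses from a pool of applicants in stages, always in priority order.

- Under **MR**, it takes up to $r_c$ disadvantaged applicants. It then fills its remaining seats from the rest of the pool.
- Under **JSA**, it takes up to $g_c$ applicants for the general seats, then up to $r_c$ of the remaining disadvantaged applicants. It fills any seats still vacant from the rest of the pool.

In each round of deferred acceptance, every student applies to her favorite acceptable school that has not rejected her, and each school rejects the applicants it does not choose. The algorithm stops when nobody is rejected. We denote the outputs by $\mu^{\mathrm{MR}}$ and $\mu^{\mathrm{JSA}}$. Each output $\mu$ is *stable* for its own choice rule [4, Section 3]: if $c>_s\mu(s)$, then $c$ does not choose $s$ from $\mu(c)\cup\{s\}$.

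### 3.2 Serial processes

Under a common ranking, let the students arrive in rank order. Each takes her favorite acceptable school among those *open* to her, if there is one. A school $c$ that holds $a$ advantaged and $b$ disadvantaged students is open

- to a disadvantaged student, in both processes, if $a+b<q_c$;
- to an advantaged student, in the *MR process*, if $a+b<q_c$ and $a<g_c$;
- to an advantaged student, in the *JSA process*, if $a+b<g_c$.

Call the resulting matchings $\nu^{\mathrm{MR}}$ and $\nu^{\mathrm{JSA}}$.

**Lemma 3.1.** *Assume a common ranking.*

*(i) Every student weakly prefers $\mu^{\mathrm{MR}}$ to $\nu^{\mathrm{MR}}$, and $\mu^{\mathrm{JSA}}$ to $\nu^{\mathrm{JSA}}$.*

*(ii) If each school $c$ is the first choice of at least $r_c$ disadvantaged students, then $\mu^{\mathrm{MR}}=\nu^{\mathrm{MR}}$.*

*(iii) If lists are complete and $|S^m|>Q$, then $\mu^{\mathrm{MR}}=\nu^{\mathrm{MR}}$ and $\mu^{\mathrm{JSA}}=\nu^{\mathrm{JSA}}$.*

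## 4 Comparison of Mechanisms

### 4.1 General markets: the shielding hypothesis

Let $\mu=\mu^{\mathrm{MR}}$ and $m_c=|\mu(c)\cap S^m|$. School $c$ *overflows* if $m_c>r_c$. The market is highly competitive if no school overflows, and [4, Theorem 4.2] proves dominance in that case.

The *pivot* of an overflowing school $c$ is the $(r_c+1)$-th lowest disadvantaged student of $\mu(c)$ according to $>_c$. An advantaged student in $\mu(d)$ is *exposed* if she is not among the $g_d$ highest students of $\mu(d)$. Let $X$ be the set of exposed students at all schools.

For an overflowing school $c$, let $H_c$ be the smallest set of advantaged students such that

1. $H_c$ contains every advantaged student whom $c$ ranks above its pivot;
2. if $a\in H_c\cap\mu(d)$, then $H_c$ contains every advantaged student whom $d$ ranks above $a$.

Under a common ranking, $H_c$ is just the set of advantaged students above the pivot. We call the market *shielded* if

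$$|H_c\cap(X\cup\mu(c))|\le q_c-m_c\quad\text{for every overflowing school }c.$$

This condition depends only on $\mu$, the priorities and the quotas.

**Theorem 4.1.** *In every shielded market, $\mu^{\mathrm{JSA}}$ dominates $\mu^{\mathrm{MR}}$ for disadvantaged students.*

Every highly competitive market is shielded. The next example shows that a shielded market can violate high competitiveness at all schools.

**Example 4.2.** Schools $c_1,c_2$ have three seats each, one of them reserved. The common ranking is
$$s^m_1>s^m_2>s^m_3>s^m_4>s^M_1>s^M_2>s^m_5>s^m_6.$$
Lists are complete. Students with odd index prefer $c_1$, and the others prefer $c_2$. Then $\mu(c_1)=\{s^m_1,s^m_3,s^M_1\}$ and $\mu(c_2)=\{s^m_2,s^m_4,s^M_2\}$. Both schools overflow, with pivots $s^m_1$ and $s^m_2$. Both sets $H_c$ are empty, so the market is shielded. JSA replaces $s^M_1,s^M_2$ by $s^m_5,s^m_6$. △

For heavily oversubscribed markets with a common ranking, the hypothesis cannot be weakened without using more information about preferences.

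**Theorem 4.3.** *Assume a common ranking, and suppose that $\mu=\mu^{\mathrm{MR}}$ leaves unmatched at least $\sum_d r_d$ disadvantaged students with complete lists. Then the market is shielded if and only if JSA dominates MR for disadvantaged students at every preference profile whose MR matching is $\mu$.*

### 4.2 Homogeneously random markets: is a performance gap needed?

A *Luce market* has a fixed common ranking, at least $Q$ students, and school weights $w_c>0$ that sum to one. Lists are complete and independent. Each is formed by drawing schools without replacement, with probabilities proportional to the weights. Thus a student's favorite in a set $O$ of schools is $d\in O$ with probability $w_d/\sum_{e\in O}w_e$. The market has *balance* $\gamma\in(0,1]$ if $q_c/w_c\ge\gamma\,q_d/w_d$ for all $c,d$.

If the weights are equal and all schools have the same $q_c=q$, $g_c=g$ and $r_c=r$, the market is *homogeneously random* in the sense of [4]. We then take $\gamma=1$.

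A *block* is a set of consecutive students in the ranking. It is *relevant* if it has at least $r/2$ students and its last student has rank in $[\gamma Q/4,\,Q]$. A group is *$\beta$-present* if it makes up at least a fraction $\beta$ of every relevant block.

**Theorem 4.4.** *For every $\beta\in(0,1/2]$ there is a constant $K$ with the following property. Consider a homogeneously random market with $1\le r\le q$, $|S|\ge qn$ and $|S^m|\ge(1+\beta)rn$. The probability that $\mu^{\mathrm{JSA}}$ fails to dominate $\mu^{\mathrm{MR}}$ for disadvantaged students is at most*

*(a) $Kn^2\exp\big(-r^2/(K\min\{q,rn\})\big)$, if advantaged students are $\beta$-present;*

*(b) $Kn^2\exp(-\sqrt r/K)$, if both groups are $\beta$-present.*

In (b), the failure probability is $O(1/n)$ once $r\ge9K^2\log^2n$, for any $q$. If a fixed fraction of seats is reserved, (a) gives the same with $r$ of order $\log n$.

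For comparison, [4, Theorem 4.3] obtains high competitiveness, and hence dominance, when $q-1>r>n\log n$ and the $(n\log n+gn\log\log n)$-th advantaged student outranks the $(1-\epsilon)rn$-th disadvantaged student. Neither this gap condition nor presence implies the other. Theorem 4.4, however, covers markets that are *never* highly competitive. For instance, let the ranking alternate between the groups and let $q\ge5r$. By Lemma 3.1(i), MR matches the top $gn$ students, and more than $rn$ of them are disadvantaged.

The alternating ranking also shows that the order $\log^2n$ is optimal. Both groups are $1/3$-present in it when $r\ge4$.

**Theorem 4.5.** *Fix $\kappa\in(0,10^{-5}]$ and let $r=\lfloor\kappa\log^2n\rfloor$. There is a function $q_0(n)$ with the following property. Consider homogeneously random markets with $q\ge q_0(n)$ and $2qn+2$ students, ranked alternately from the two groups. With probability $1-o(1)$ as $n\to\infty$, some disadvantaged student strictly prefers $\mu^{\mathrm{MR}}$ to $\mu^{\mathrm{JSA}}$.*

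In the *normal potentials* model of [4], students are ranked by independent scores, drawn independently of the lists, with one normal distribution for each group. The guarantee in [4, Theorem 4.4] requires an inequality between the means. When both group sizes are proportional to the number of seats, dominance needs no such inequality.

**Corollary 4.6.** *Fix $\delta\in(0,1/2)$ and any two nondegenerate normal distributions. Consider homogeneously random markets with these potentials in which $|S^m|/|S|$ and $qn/|S|$ lie in $[\delta,1-\delta]$ and $|S^m|\ge(1+\delta)rn$. There is a constant $K$ such that, if $r\ge K(\log^2n+\log q)$, then $\mu^{\mathrm{JSA}}$ dominates $\mu^{\mathrm{MR}}$ for disadvantaged students with probability $1-o(1)$ as $n\to\infty$.*

### 4.3 Schools of unequal size and popularity

**Theorem 4.7.** *For all $\beta,\rho\in(0,1)$ and $\gamma\in(0,1]$ there is a constant $K$ with the following property. Consider a Luce market with balance $\gamma$ in which $r_c=\lceil\rho q_c\rceil$ for all $c$, $|S^m|>Q$, and advantaged students are $\beta$-present. Then $\mu^{\mathrm{JSA}}$ dominates $\mu^{\mathrm{MR}}$ for disadvantaged students with probability at least $1-Kn^2e^{-r/K}$.*

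The idea behind Theorems 4.4 and 4.7 is the following. A disadvantaged student can be hurt only if some school fills earlier in the JSA process than in the MR process. While that school fills its reserved seats, JSA sends the arriving advantaged students elsewhere, which creates a margin of order $r$ seats. The occupancy of a school may fluctuate by much more than $r$. However, the two processes use the same lists, so only the students whom they assign differently can erode the margin. Most of the work for Theorem 4.4(b) goes into bounding their number.

## 5 Conclusion and Discussion

High competitiveness protects disadvantaged students because they hold only reserved seats under MR. We have shown that those who hold general seats are also safe under JSA, always in shielded markets and with high probability in the random markets above.

Some questions remain. We prove that shielding is necessary only under a common ranking. Our lower bound concerns large schools, and we do not determine the threshold for each value of $q$. Our random models also give both groups the same distribution of preferences, which need not hold where geography shapes demand. Theorem 4.1 has no such restriction and can be checked on admissions data.

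## A Missing Proofs

### A.1 From Section 3

**Proof of Lemma 3.1.** Fix a mechanism, and write $\mu,\nu$ for its two matchings.

(i) Suppose that deferred acceptance rejects some student $s$ from $c=\nu(s)$, and take the first round with such a rejection. Every applicant to $c$ in this round weakly prefers $c$ to her $\nu$-assignment. Hence she belongs to $\nu(c)$ if $c$ was open to her in the serial process. Let $c$ hold $a$ advantaged and $b$ disadvantaged students when $s$ arrives in that process.

Suppose $c$ is then open to both groups. All applicants above $s$ are among these $a+b$ students. For JSA we have $a+b<g_c$, and for MR we have $a+(b-r_c)^+<g_c$. In both cases $s$ is chosen.

Otherwise $s$ is disadvantaged, and all disadvantaged applicants above her are in $\nu(c)$. For MR, we have $a=g_c$ and $b<r_c$, so $s$ gets a reserved seat. For JSA, the applicants who are among the first $g_c$ members of $\nu(c)$ outrank all other applicants and take general seats. At most $a+b-g_c<r_c$ other disadvantaged applicants outrank $s$, so she is chosen. Each case contradicts the rejection.

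(ii), (iii) Under either hypothesis, stability gives each school $c$ at least $r_c$ disadvantaged students in $\mu^{\mathrm{MR}}$, hence at most $g_c$ advantaged ones. Under (iii), $\mu^{\mathrm{JSA}}$ leaves a disadvantaged student unmatched. By stability, every advantaged member of $\mu^{\mathrm{JSA}}(c)$ is then among its top $g_c$ members.

In each case, suppose $s$ is the highest student with $\mu(s)\ne\nu(s)$. The preceding facts show that $\mu(s)$, if it is a school, is open to $s$ in the serial process. So $\nu(s)>_s\mu(s)$, contradicting (i). ∎

### A.2 From Section 4.1

Here $\mu=\mu^{\mathrm{MR}}$.

**Lemma A.1.** *Suppose $d>_x\mu(x)$. Then $d$ is full and ranks $x$ below every advantaged member of $\mu(d)$. If $x$ is disadvantaged or $d$ overflows, then $d$ ranks $x$ below every member of $\mu(d)$.*

*Proof.* By stability, MR rejects $x$ from $\mu(d)\cup\{x\}$. So $d$ is full and all of $\mu(d)$ is chosen. Everyone chosen in the second stage outranks $x$, and this includes all advantaged members. If $x$ is disadvantaged, those chosen in the first stage outrank her too. If $d$ overflows, its lowest disadvantaged member is chosen in the second stage. ∎

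**Proof of Theorem 4.1.** Suppose dominance fails, and run deferred acceptance for JSA. Take the first round in which some disadvantaged student $s$ is rejected by $c=\mu(s)$. Let $P_d$ be the set of applicants to school $d$ in this round. These sets are disjoint.

*Step 1: many students of $H_c$ apply to $c$.* Since $s$ is rejected, $c$ fills its general seats with $g_c$ students and its reserved seats with $r_c$ disadvantaged students, all above $s$. By the choice of the round, the disadvantaged students among them weakly prefer $c$ to their $\mu$-assignment. By Lemma A.1 they belong to $\mu(c)$.

Thus $s$ and the holders of reserved seats are $r_c+1$ disadvantaged members of $\mu(c)$, all below the holders of general seats. Therefore $c$ overflows, and every holder of a general seat outranks the pivot. At most $m_c-r_c-1$ of these holders are disadvantaged. The set $W$ of advantaged holders of general seats satisfies
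$$W\subseteq H_c,\qquad |W|\ge g_c-(m_c-r_c-1)=q_c-m_c+1.\tag{1}$$

*Step 2: counting displaced students.* Let $R$ be the set of students in $H_c$ who are matched in $\mu$ and were rejected by their $\mu$-school in an earlier round. We claim that, for every school $d$,
$$|(R\cap\mu(d))\setminus X|\le|R\cap P_d|.\tag{2}$$
Assume the left side is positive. Let $a$ be the highest member of $R\cap\mu(d)$ at $d$, and let $j$ members of $\mu(d)$ outrank her. The left side of (2) is at most $g_d-j$.

When $d$ rejected $a$, it had $g_d$ applicants above her. The top $g_d$ applicants of a round apply again, so $P_d$ also contains $g_d$ students above $a$. At least $g_d-j$ of them lie outside $\mu(d)$. Let $x$ be one of these. By Lemma A.1, $x$ prefers $\mu(x)$ to $d$, so $\mu(x)$ is a school that rejected her earlier. She is advantaged by the choice of the round, and she lies in $H_c$ because $x>_da$. Hence $x\in R$, which proves (2).

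Summing (2) over $d\ne c$ gives $|R\setminus(X\cup\mu(c))|\le|R\setminus P_c|$, that is,
$$|R\cap P_c|\le|R\cap(X\cup\mu(c))|.$$
By Lemma A.1, no member of $W$ strictly prefers $c$ to her $\mu$-assignment. So each lies in $(H_c\cap\mu(c))\setminus R$ or in $R\cap P_c$. Consequently
$$|W|\le|(H_c\cap\mu(c))\setminus R|+|R\cap(X\cup\mu(c))|\le|H_c\cap(X\cup\mu(c))|\le q_c-m_c,$$
contradicting (1). ∎

**Proof of Theorem 4.3.** One direction is Theorem 4.1. For the other, suppose shielding fails at $c$. Then $X\neq\emptyset$, so $\sum_dr_d>0$ and some disadvantaged student with a complete list is unmatched. By Lemma A.1, all schools are full and all such students rank below all matched students. By stability, $m_d\ge r_d$ for all $d$.

Define a new profile as follows. Each matched disadvantaged student lists only her $\mu$-school. Each matched advantaged student lists her $\mu$-school, followed by $c$ if that is a different school. For each $d$, a separate set of $r_d$ of the unmatched students from the hypothesis lists only $d$. All other lists are empty.

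Under MR, each school $d$ chooses $\mu(d)$ in the first round, so the outcome is $\mu$. Under JSA, disadvantaged students fill all reserved seats in the first round, so all exposed students are rejected. Hence every student in $X\cup\mu(c)$ applies to $c$ at some point. At least
$$(q_c-m_c+1)+(m_c-r_c-1)=g_c$$
of them outrank the pivot. The $g_c$ highest students who ever apply to $c$ are never rejected. So one of the $r_c+1$ lowest disadvantaged members of $\mu(c)$ ends up unmatched. ∎

### A.3 From Sections 4.2 and 4.3: the upper bounds

We number students by rank and run both serial processes on the same lists. *Time $t$* is the moment after student $t$ has chosen. The letter $K$ denotes constants that depend only on the fixed parameters of the statement being proved. We may assume that $r$ exceeds any such constant, since otherwise the claimed bounds are trivial. We also use a constant $\eta\le1/20$, to be chosen in Lemma A.4.

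Let $Y(t)=\sum_{s\le t}\xi_s$, where $\xi_s\in\{0,1\}$ depends on the first $s$ lists. Its *compensator* $\hat Y(t)$ is the sum over $s\le t$ of the probability that $\xi_s=1$ given the first $s-1$ lists.

**Lemma A.2.** *Let $\theta\in(0,1]$ and $x>0$. With probability at least $1-2e^{-x}$, we have $|Y(t)-\hat Y(t)|\le\theta\hat Y(t)+x/\theta$ for all $t$.*

*Proof.* For $\lambda=\pm\theta$ we have $e^\lambda-1\le\lambda+\lambda^2$. So $\exp(\lambda(Y-\hat Y)-\lambda^2\hat Y)$ is a nonnegative supermartingale starting at one. By the maximal inequality, it ever exceeds $e^x$ with probability at most $e^{-x}$. ∎

Let $\ell_d(t)$ be the *load* of school $d$ in the MR process, that is, the number of students it holds at time $t$. Let $p_d(s)$ be the conditional probability that this process sends student $s$ to $d$. Define $\ell'_d$ and $p'_d$ likewise for JSA. Put
$$\Delta_d(t)=\ell'_d(t)-\ell_d(t),\qquad N_d(t)=\Delta_d(t)-\sum_{s\le t}\big(p'_d(s)-p_d(s)\big).$$
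Let $Z_d(t)$ count the students up to $t$ whom exactly one process sends to $d$.

**Lemma A.3.** *Fix $d$ and $B\ge r_d$. With probability at least $1-4\exp(-\eta^2r_d^2/(32B))$, the following hold for all $t$: $Z_d(t)\le2\hat Z_d(t)+r_d$, and if $Z_d(t)\le B$ then $|N_d(t)|\le\eta r_d$.*

*Proof.* Apply Lemma A.2 to the students sent to $d$ only by JSA, and to those sent only by MR. Use $\theta=\eta r_d/(4B)$ and $x=\theta\eta r_d/8$. Both $|Z_d-\hat Z_d|$ and $|N_d|$ are then at most $\theta\hat Z_d+\eta r_d/4$. This gives the first claim, and also $\hat Z_d\le2Z_d+\eta r_d/2$. If $Z_d\le B$, it follows that $|N_d|\le2\theta B+\eta r_d/2=\eta r_d$. ∎

Let $\Sigma$ consist of time $0$ and, for each school $c$, the first times at which
$$\ell'_c=g_c,\qquad \ell'_c=q_c-\lceil r_c/2\rceil,\qquad \ell_c=q_c,\qquad \max(\ell_c,\ell'_c)=g_c.$$
We use two events.

- **(E1)** For each $\sigma\in\Sigma$, each school $d$ and each process, the number $Y$ of students sent to $d$ after time $\sigma$ always satisfies $|Y-\hat Y|\le\eta(\hat Y+r)$. The same holds when only disadvantaged students are counted.
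- **(E2)** Each school $c$ is the first choice of fewer than $q_c/2$ of the top $\lceil\gamma Q/4\rceil$ students.

Balance gives $\gamma Qw_c\le q_c$. By Lemma A.2 and Chernoff's bound, both events hold with probability at least $1-Kn^2e^{-r/K}$.

**Lemma A.4.** *In the setting of Theorem 4.4(a) or Theorem 4.7, let $\eta$ be a small enough constant. Suppose that (E1) and (E2) hold and that $|N_d(t)|\le\eta r_d$ for all $d,t$. Then $\nu^{\mathrm{JSA}}$ dominates $\nu^{\mathrm{MR}}$ for disadvantaged students.*

*Proof.* It suffices to show that no school is ever full under JSA while not full under MR. Suppose this first happens at time $T$, at school $c$. Let $T_0\le T_1$ be the times at which $\ell'_c$ reaches $g_c$ and $q_c-\lceil r_c/2\rceil$.

*Step 1: the position of $T$.* For a disadvantaged student $s\le T$, every school open under MR is open under JSA, and $c$ is open under MR. So the $r_c$ disadvantaged students whom JSA sends to $c$ after $T_0$ also go to $c$ under MR. Since $\ell_c(T)<q_c$, school $c$ holds fewer than $g_c$ advantaged students under MR. Hence, under MR, it is open to everyone up to time $T$. In particular, MR assigns all of the first $T$ students, and $T\le Q$.

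We also have $T\ge\gamma Q/4$. Indeed, as $r$ is large, either $r_d\ge q_d/2$ for all $d$ or $g_d\ge q_d/2$ for all $d$. In the first case, the first school $d$ to fill under JSA is the first choice of at least $r_d$ of its students. In the second case, the first school $d$ to reach load $g_d$ under JSA is the first choice of $g_d$ of its students. Now use (E2). Thus the block $(T_1,T]$ is relevant.

*Step 2: comparing reservation quotas.* Put $\lambda_d=w_d/w_c$ and $\tilde r_d=\lambda_dr_c$. Below, implied constants depend only on $\gamma$ and $\rho$, and they are absolute in the homogeneous case. Balance gives $r\le r_d=O(\tilde r_d)$. We claim that
$$\begin{aligned}\ell'_d(T_0)\ge g_d&\ \Longrightarrow\ r_d\le(1+O(\eta))\tilde r_d,\\ \ell'_d(T_0)<g_d&\ \Longrightarrow\ r_d\ge(1-O(\eta))\tilde r_d.\end{aligned}\tag{3}$$
In the homogeneous case $\tilde r_d=r_d$, so consider Theorem 4.7. For $s\le T_0$ we have $p'_d(s)\le\lambda_dp'_c(s)$, with equality if $\ell'_d(T_0)<g_d$. By (E1), $\ell'_d(T_0)\le(1+O(\eta))\lambda_dg_c$. In the case of equality, also $\ell'_d(T_0)\ge(1-O(\eta))\lambda_dg_c$. Since $r$ is large, $r_d/g_d=(1\pm O(\eta))r_c/g_c$, and (3) follows.

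*Step 3: the advantaged students in $(T_1,T]$.* Let $U$ be the set of schools not full under JSA at time $T-1$, so that $c\in U$. Let $U_1=\{d\in U:\ell'_d(T_0)<g_d\}$ and $\tilde R=\sum_{d\in U}\tilde r_d$. Let $A$ be the set of advantaged students in $(T_1,T]$, and suppose JSA leaves $a_0$ of them unassigned.

By (E1), $\sum_{T_1<s\le T}p'_c(s)=(1/2\pm O(\eta))r_c$. Each term is at most $w_c/\sum_{d\in U}w_d$. Hence $T-T_1\ge\tilde R/4$, and presence gives
$$|A|\ge\beta\tilde R/4.\tag{4}$$
By (E1) again, JSA sends each school $d$ at most $(1/2+O(\eta))\tilde r_d$ disadvantaged students in $(T_1,T]$. If $d$ is open to a member of $A$ under JSA, then $\ell'_d(T_1)<g_d$, and by (3) this number is less than $r_d$. Such a school is not full at time $T$, so it lies in $U_1$. Therefore
$$\sum_{d\in U_1}\sum_{s\in A}p'_d(s)=|A|-a_0.\tag{5}$$

*Step 4: summing the load differences.* If $d\notin U$, then $\Delta_d(T)\ge0$.

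If $d\in U\setminus U_1$, then $p'_d(s)=\lambda_dp'_c(s)$ for all disadvantaged $s\in(T_0,T]$. By (E1), JSA sends $d$ at least $(1-O(\eta))\tilde r_d$ of these students. Using (3),
$$\Delta_d(T)\ge\ell'_d(T)-q_d\ge-O(\eta)\tilde r_d.$$

If $d\in U_1$, then $p'_d(s)=\lambda_dp'_c(s)$ for all $s\le T$ except advantaged $s>T_0$, for whom $p'_c(s)=0$. By Step 1, $p_d(s)\le\lambda_dp_c(s)$ for all $s\le T$. Hence
$$\Delta_d(T)-N_d(T)\ge\lambda_d\big(\Delta_c(T)-N_c(T)\big)+\sum_{s\in A}p'_d(s).$$
Since $\Delta_c(T)>0$, we get $\Delta_d(T)\ge\sum_{s\in A}p'_d(s)-O(\eta)\tilde r_d$.

MR assigns everyone up to time $T$. Summing over all schools and using (5),
$$-a_0\ge\sum_d\Delta_d(T)\ge|A|-a_0-O(\eta)\tilde R.$$
For small $\eta$, this contradicts (4). ∎

The next two lemmas concern homogeneous markets. Call a school *calm* if both its loads are below $g$, *done* if both equal $q$, and *active* otherwise. A calm school is open to everyone in both processes.

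**Lemma A.5.** *Suppose that at time $t$ exactly $k$ schools are not done, and $|\Delta_e(t)|\le D$ for all $e$. Then each $Z_d$ grows by at most $4k(r+D)$ after time $t$. In particular, $Z_d\le4rn$ at all times.*

*Proof.* Start a reference process at time $t$, in which school $e$ has $(g-\max(\ell_e(t),\ell'_e(t)))^+$ seats open to everyone. Compare it with either of our processes. Let $y^0_e$ and $y_e$ count the students that the two send to $e$ after $t$.

By induction, a school open in the reference process is open in ours, and until it fills in the reference process, every student whom ours sends there is also sent there by the reference process. Thus $\sum_e(y_e-y^0_e)\ge0$. Each term is at most $r+D$, and it is zero for schools done at time $t$. So for any other school $d$, we always have $y^0_d-y_d\le(k-1)(r+D)$.

Up to the moment when $d$ fills in the reference process, or to the end if it never does, the two sets of students sent to $d$ therefore differ by at most $(k-1)(r+D)$ students. Afterwards our process sends $d$ at most $k(r+D)$ more. The triangle inequality gives the claim. ∎

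From now on $L=\sqrt r$. The *baseline process* is the serial process with $q$ seats per school and no reserves.

**Lemma A.6.** *Fix a positive integer $K_1$, let $K_2=65K_1$, and assume $q\ge K_1r$. With probability at least $1-Kne^{-L/K}$, the following holds at all times in the baseline process. If at least a third of the non-full schools have at most $K_1r$ free seats, then either at most $L$ schools are non-full, or every school has at most $K_2rL$ free seats.*

*Proof.* The loads have the law of the jump chain of $n$ independent rate-one Poisson processes, each stopped at its $q$-th point $\Gamma_d$. Let $\Lambda(u)=-\log\mathbb P(\Gamma_d>u)$. The Gamma density is log-concave, hence so is its survival function [1], and $\Lambda$ is convex.

The variables $\Lambda(\Gamma_d)$ are independent standard exponentials. Order them as $E_1>\dots>E_n$. By Rényi's representation [12], the variables $i(E_i-E_{i+1})$ are independent standard exponentials too. By Chernoff's bound, the following hold with the stated probability.

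1. $E_1\le2L$, and $E_{j-\lceil j/3\rceil+1}-E_j\ge1/8$ for all $L<j\le n$.
2. For each school, the last $K_1r$ interarrival times sum to at most $2K_1r$.
3. If $z=\lceil64K_1rL\rceil<q$, then for each school the last $z$ interarrival times sum to more than $z/2$.

Suppose that at Poisson time $u$ there are $j>L$ non-full schools, at least a third of which have at most $K_1r$ free seats. By item 2, these fill by time $u+2K_1r$. By item 1, $\Lambda(u+2K_1r)-\Lambda(u)\ge1/8$. Convexity gives $\Lambda(u+32K_1rL)\ge2L\ge E_1$. So all schools fill by time $u+32K_1rL$. By item 3, each has at most $z\le K_2rL$ free seats at time $u$. ∎

**Lemma A.7.** *In the setting of Theorem 4.4(b), assume $L\ge\log n$. With probability at least $1-Kn^2e^{-L/K}$, we have $|N_d(t)|\le\eta r$ for all $d,t$.*

*Proof.* Let $K_1=\lceil13/\beta\rceil$, $K_2=65K_1$ and $B=(2K_2+100)rL$. Assume (E1), (E2) and the conclusion of Lemma A.3 for this $B$ and all $d$. It suffices to show that $Z_d\le B$ at all times. This is clear if $q\le rL$, since $Z_d\le2q$. So let $q>rL$.

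By presence, the top $\lceil qn/4\rceil$ students include at least $2rn$ disadvantaged students. We may assume that each school is the first choice of at least $r$ of them, and that the conclusion of Lemma A.6 holds. All these assumptions together have the stated probability. By (E2), the top $\lceil qn/4\rceil$ students get their first choices and leave all schools calm. Each school then holds at least $r$ disadvantaged students, so the MR process coincides with the baseline process.

Let $f(t)$ and $h(t)$ be the numbers of calm and active schools. Let $t^*$ be the first time at which $h>f/2$. This inequality holds at the latest when the last calm school becomes active, so $qn/4\le t^*\le qn$.

*Step 1: up to time $t^*$.* We show by induction on $t\le t^*$ that every school $d$ that is calm at time $t-1$ satisfies
$$Z_d(t)\le49rL,\qquad|\Delta_d(t)|\le2r.\tag{6}$$
Consider a school $e$ that became active before time $t$. By induction, both its loads were then at least $q-3r$. From then on $|\Delta_e|\le3r$, and each process sends $e$ at most $3r$ more students. By (E1),
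$$\sum_s p_e(s)\le4r\quad\text{and}\quad\sum_sp'_e(s)\le4r,\tag{7}$$
where the sums run over the students who arrive after $e$ becomes active.

Suppose exactly one process sends a student $s\le t$ to $d$. The other sends her to a school $e$ that she prefers. This school is closed to her in the first process, so it is active. For a given $e$, this event has the same conditional probability for every calm school $d$. Hence
$$\hat Z_d(t)\le\sum_{s\le t}\ \sum_{e\text{ active at }s-1}\frac{p_e(s)+p'_e(s)}{f(s-1)}.$$
Order the schools by the time they become done, with those never done last and ties broken arbitrarily. If $e$ is $j$-th from the end and is active at time $s-1<t^*$, then $f(s-1)\ge\frac23(f+h)(s-1)\ge\frac23j$. By (7),
$$\hat Z_d(t)\le\sum_{j=1}^n\frac{12r}{j}\le24rL.$$
Lemma A.3 now gives $Z_d(t)\le49rL$ and $|N_d(t)|\le\eta r$.

The quantity $\Delta_d(t)-N_d(t)$ is the same for all schools calm at time $t-1$. So their values $\Delta_d(t)$ lie within $2\eta r$ of one another. Both processes have assigned everyone so far, so $\sum_e\Delta_e(t)=0$. The average over these calm schools thus has absolute value at most $3r\,h(t-1)/f(t-1)\le3r/2$. This proves (6).

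At time $t^*$, therefore, all schools have $|\Delta_d|\le3r$ and $Z_d\le55rL$. Those that are not calm have at most $3r$ free seats in each process, and they satisfy (7).

*Step 2: the state at time $t^*$.* We find a time $t'\le t^*$ at which the premise of Lemma A.6 holds, and at which every school not done at $t^*$ is non-full under MR. If no school active at $t^*$ is full under MR, take $t'=t^*$.

Otherwise, among the schools active at $t^*$, let $e$ be the first to fill under MR, say at time $t_1$. Put $\omega_s=1/(f+h)(s-1)$. Since $e$ is not full under JSA at $t^*$, we have $p'_e(s)\ge\omega_s$ for all disadvantaged $s\in(t_1,t^*]$.

The weights $\omega_s\le1$ are nondecreasing. So for each $y\in(0,1)$, the set $\{s\in(t_1,t^*]:\omega_s>y\}$ is empty or a block ending at $t^*$. If it has $j$ students, presence shows that at least $\beta(j-r/2)$ are disadvantaged. Integrating over $y$ and using (7),
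$$\beta\Big(\sum_{t_1<s\le t^*}\omega_s-\frac r2\Big)\le4r,\qquad\text{so}\qquad\sum_{t_1<s\le t^*}\omega_s\le\frac{5r}\beta.$$
For every school $d$ and $s\le t^*$ we have $p_d(s)\le1/f(s-1)\le\frac32\omega_s$. By (E1), MR sends each school at most $9r/\beta$ students in $(t_1,t^*]$.

Take $t'=t_1-1$. Every school that is not calm at $t^*$ has at most $3r+9r/\beta+1\le K_1r$ free seats under MR at $t'$. All schools calm or active at $t^*$ are non-full under MR at $t'$. Since $h(t^*)>f(t^*)/2$, the premise holds.

*Step 3: after time $t^*$.* Lemma A.6 leaves two cases. If $(f+h)(t^*)\le L$, then by Lemma A.5 each $Z_d$ grows by at most $16rL$. Otherwise, at $t^*$ every school has at most $K_2rL$ free seats under MR and at most $K_2rL+3r$ under JSA. Then $Z_d$ grows by at most $2K_2rL+3r$. In both cases $Z_d\le B$. ∎

**Proof of Theorem 4.4.** Since $|S^m|\ge(1+\beta)rn$, the hypothesis of Lemma 3.1(ii) fails with probability at most $ne^{-r/K}$. By Lemma 3.1(i) and (ii), it remains to verify the hypotheses of Lemma A.4.

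For (a), Lemma A.5 gives $Z_d\le\min\{2q,4rn\}$. Apply Lemma A.3 with this value of $B$ to every school. For (b), apply Lemma A.7; if $\sqrt r<\log n$, the claimed bound is trivial. In both cases the remaining error terms, which total at most $Kn^2e^{-r/K}$, are absorbed in the stated bound. ∎

**Proof of Theorem 4.7.** We have $Z_d\le2q_d\le2r_d/\rho$. Apply Lemma A.3 with $B=2q_d$ to every school $d$, then Lemma A.4 and Lemma 3.1(iii). ∎

**Proof of Corollary 4.6.** Fix a bounded interval $I$ to which both distributions give mass at least $1-\delta/16$. On $I$, the ratio of their densities is bounded above and below. Cut $I$ into subintervals, each containing between $r/200$ and $r/100$ students in expectation. By Chernoff's bound there is a constant $\theta>0$ such that, with probability at least $1-K|S|e^{-r/K}$:

- all students with rank in $[qn/8,qn]$ have scores in $I$;
- each subinterval contains at most $r/50$ students, and at least $\theta r$ from each group.

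Take a relevant block of $j$ students. Its last $j'=\lceil j/2\rceil\ge r/4$ students have scores in $I$. They meet at least $50j'/r$ subintervals, and include all students of all but two of these, hence of at least $40j'/r$. So both groups are $20\theta$-present. Condition on the scores and apply Theorem 4.4(b) with $\beta=\min\{20\theta,\delta\}$. Since $|S|\le qn/\delta$, both failure probabilities tend to zero. ∎

### A.4 From Section 4.2: the lower bound

**Proof of Theorem 4.5.** By Lemma 3.1(iii), we may work with the serial processes.

*Step 1: large schools fill one at a time.* Fix $n$ and let $q\to\infty$. All claims in this step hold with probability tending to one.

Let $t_0=n\lfloor q-q^{2/3}\rfloor$, and apply the central limit theorem to the first choices of the top $t_0$ students. At time $t_0$ the two processes have agreed so far, all schools are calm, each holds at least $r$ disadvantaged students, and any two loads differ by at least $q^{2/5}$. Condition on such a history, and label the schools $1,\dots,n$ by increasing load. From now on MR is the baseline process.

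MR fills all seats within $O(q^{2/3})$ further steps. The difference of two loads is a martingale until one of the schools fills, so it changes by less than $q^{2/5}/2$ in that period. Hence MR fills the schools in the order $n,\dots,1$. When it fills school $k$, each school $i<k$ has at least $q^{2/5}/2$ free seats.

By Lemma A.5, $|\Delta_i|\le4rn$ for all $i$. So the schools $i<k$ stay calm for $q^{1/3}$ more steps. Within these steps JSA fills the at most $4rn$ remaining seats of $k$, because each disadvantaged student takes one with probability at least $1/n$. Choose $q_0(n)$ so that, with probability at least $1-1/n$, the history is as above and
$$\text{each school }k\text{ is done before any school }i<k\text{ becomes active.}\tag{8}$$

*Step 2: an auxiliary pair of processes.* Starting at $t_0$, and extending the alternating ranking indefinitely, run phases $k=n,\dots,2$. In phase $k$, schools above $k$ are closed and schools below $k$ admit everyone. School $k$ also admits everyone until one of its loads is at least $g$. Let $D_k$ be the value of $\Delta_k$ at that moment, which equals its value at the start of the phase.

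Call the subsequent students whose favorite among $1,\dots,k$ is $k$ the *applicants*. Write $D_k^{\pm}=\max(\pm D_k,0)$. MR admits the first $r+D_k^+$ applicants. JSA admits the first $D_k^-$ applicants and the next $r$ disadvantaged ones. The phase ends when both have finished, and then $\Delta_k=0$. On the event (8), these processes agree with the real ones through phase 2. We analyze them without conditioning on (8), and all estimates below are uniform in $q$.

Call an applicant a *mover* if exactly one process admits her. In the other process she *lands* at her favorite school among $1,\dots,k-1$, and changes its $\Delta$ by $+1$ or $-1$. Call this her sign. All other students are assigned alike. The number $\tau_k$ of movers in phase $k$ satisfies
$$|D_k|\le\tau_k\le2r+|D_k|.$$

Gaps between applicants are geometric with parameter $1/k\le1/2$. So, given the past, each applicant belongs to either group with probability at least $1/3$. By Chernoff's bound, with probability at least $1-2ne^{-\Omega(r)}=1-o(1)$, the following two facts hold in every phase.

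- **(F1)** $\tau_k\ge r/10$. This is clear if $|D_k|\ge r/2$. Otherwise, the applicants numbered $D_k^-+1,\dots,r$ include at least $r/10$ advantaged students, and these are movers.
- **(F2)** If $D_k\ge5r$, then some disadvantaged student strictly prefers MR. Indeed, MR admits the first $6r$ applicants, more than $r$ of them are disadvantaged, and JSA admits only $r$ applicants.

It remains to show that, with probability $1-o(1)$, some $D_k$ is at least $5r$.

*Step 3: the distribution of the differences.* Fix $2\le m<n$, and consider the movers of phases $k>m$ who land in $\{1,\dots,m\}$. After phase $m+1$ we have $\sum_{i\le m}\Delta_i=0$. So equally many of them, say $P_m$, have each sign. These phases do not depend on how students order the schools $1,\dots,m$ among themselves. Hence, given $P_m$, these movers land independently and uniformly in $\{1,\dots,m\}$. Therefore
$$\mathbb E D_m^2\le\frac{2\,\mathbb EP_m}{m}=\sum_{k>m}\frac{\mathbb E\tau_k}{k-1}.\tag{9}$$
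With $\sigma^2=\max_k\mathbb ED_k^2$, this gives $\sigma^2\le(2r+\sigma)(1+\log n)$. Thus $\sigma=O(\log^{3/2}n)$ and $\mathbb E\tau_k=O(\log^2n)$.

Now let $m=\lceil\sqrt n\rceil$ and $v=P_m/m$. With probability $1-o(1)$,
$$\frac{r\log n}{50}\le v\le\log^4n.\tag{10}$$
The upper bound follows from (9) and Markov's inequality. For the lower bound, take the first $\lceil r/10\rceil$ movers of each phase $k>m$, adding fictitious ones if there are fewer. They land in $\{1,\dots,m\}$ independently, each with probability $m/(k-1)$. The expected number who do so is at least $(r/10)\,m\log(n/m)=(1/20-o(1))\,rm\log n$. Chernoff's bound and (F1) give $2P_m\ge rm\log n/25$.

*Step 4: one difference is large.* Let $J$ consist of the $\lceil n^{1/5}\rceil$ largest labels in $\{1,\dots,m\}$. Condition on a value of $v$ satisfying (10), and count the movers from Step 3 of each sign at each school in $J$. Le Cam's inequality [9] says that $\mathrm{Bin}(P,p)$ is within total variation distance $Pp^2$ of $\mathrm{Poisson}(Pp)$. So these counts are jointly within distance $2v|J|^2/m=o(1)$ of independent $\mathrm{Poisson}(v)$ variables.

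Let $Y,Y'$ be two such variables and let $j=\lceil v\rceil+5r$. Using $j!\le e\sqrt j\,(j/e)^j$ and $\log(j/v)\le(j-v)/v$,
$$\mathbb P(Y=j)\ge\frac{e^{-(j-v)^2/v}}{e\sqrt j}\ge\frac{e^{-36r^2/v}}{e\sqrt j}\ge\frac{n^{-1800\kappa}}{e\sqrt j}.$$
For large $n$ we also have $\mathbb P(Y'\le v)\ge1/3$, and so $\mathbb P(Y-Y'\ge5r)\ge n^{-1/10}$. Since $|J|\ge n^{1/5}$, with probability $1-o(1)$ some $i\in J$ has $\Delta_i\ge5r$ after phase $m+1$.

Finally, without conditioning on $v$, the expected number of movers of the phases $k\in J$ who land in $J$ is $O(|J|^2\log^2n/m)=o(1)$. So with probability $1-o(1)$, $\Delta_i$ does not change before phase $i$ begins. Then $D_i\ge5r$, and (F2) completes the proof. ∎
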